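# Asymptotic normality of nonlinear statistics of LNQD sequences with a one-sided exponential moment, with applications to the weighted kernel estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear negative quadrant dependence (LNQD) constrains only linear combinations with nonnegative coefficients. We prove that, with a tail condition, it forces a central limit theorem for nonlinear statistics. Let a strictly stationary LNQD sequence have finite variance and an exponential moment on one side. Then sums, with uniformly small weights, of a Lipschitz function of its terms are asymptotically normal. The same holds for a polynomial in finitely many terms, given moments of twice the degree. No rate of covariance decay is needed. The tail condition is sharp on the Weibull scale: for each $\alpha<1$ there is a stationary LNQD sequence with $\mathrm Ee^{|X_0|^\alpha}<\infty$ for which a sample moment is not asymptotically normal. We apply the theorem to equispaced regression with linear process errors whose LNQD innovations also have a fourth moment. This gives asymptotic normality of the sample autocovariances and of the stochastic part of the integrated squared error of the weighted kernel estimator.

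**MSC:** 60F05; 60E15; 62G20

**Keywords:** LNQD sequence; central limit theorem; quadratic form; weighted kernel estimator; linear process

## 1 Introduction

Consider the fixed design regression model

$$Y_i=g(t_i)+\varepsilon_i\quad(1\le i\le n),\tag{1.1}$$

where $0=t_0\le t_1\le\dots\le t_n\le1$, and the weighted kernel estimator of Priestley and Chao [1],

$$g_n(t)=\sum_{i=1}^nY_i\,\frac{t_i-t_{i-1}}{h_n}K\Big(\frac{t-t_i}{h_n}\Big).\tag{1.2}$$

The normal approximation of such estimators at one point has often been studied under negative dependence. Yang [2] treated negatively associated (NA) errors, and Liang and Li [3] treated linear processes with NA innovations. Ding, Chen and Li [4] took LNQD innovations and gave a Berry-Esseen rate close to $n^{-1/6}$.

Inference in (1.1) also needs statistics that are not linear in the errors. The error covariances must be estimated, and goodness-of-fit tests use the integrated squared error of $g_n$. For independent errors, the latter was studied by Hall [5] and by Härdle and Mammen [6]. For linear processes with independent innovations, see González-Manteiga and Vilar-Fernández [7] on testing and Brockwell and Davis [8] on sample autocovariances. We ask whether such theorems survive under LNQD.

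**Definition 1.1** ([9]) A pair $(\xi,\eta)$ is negative quadrant dependent (NQD) if $\mathrm P(\xi\le x,\eta\le y)\le\mathrm P(\xi\le x)\mathrm P(\eta\le y)$ for all real $x,y$.

**Definition 1.2** ([10]) A sequence $\{X_j\}$ is LNQD if $\sum u_jX_j$ and $\sum v_jX_j$ are NQD whenever $u,v\ge0$ have disjoint finite supports.

Newman [10] proved that a stationary LNQD sequence with finite variance satisfies the central limit theorem. Wang and Zhang [11] obtained rates, and Ko et al. [12] and Li et al. [13] considered weighted sums. These results concern linear statistics. Under the stronger NA assumption, increasing functions of disjoint blocks are again NA [14], so Newman's method extends to nonlinear statistics. Definition 1.2, however, does not control the pair $\sum_{i\in A}f(X_i)$, $\sum_{j\in B}f(X_j)$. Preservation of LNQD under increasing maps is sometimes quoted as a lemma (see [15, Lemma 4.4] with dominating constant one), but Theorem 2.2 below shows that it is false. We know of no earlier central limit theorem for general nonlinear statistics of LNQD sequences that avoids this assertion.

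We prove such a theorem under a one-sided exponential moment, and show that stretched exponential moments do not suffice. The starting point is that a product such as $\prod_i(1+w_ie^{sX_i})$, with $w_i,s\ge0$, is a positive combination of increasing functions of nonnegative linear forms. Hence LNQD applies to it. As a result, the difference between a limiting cumulant generating function and its Gaussian counterpart is monotone in certain directions. This traps the difference, up to a small error, between its value at the origin and its value at a linear statistic, and both values are zero.

Replacing an exponential by a product is familiar from McLeish [16], and removing a neighbourhood of each site is the device of Stein's method, as in Bolthausen [17]. Our counterexample hides a stationary sequence that violates the central limit theorem inside heavy-tailed noise. Other stationary counterexamples with weak low-order dependence are due to Bradley and Pruss [18].

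Throughout, $C$ and $c$ are positive constants that may change from line to line, and point masses count as normal laws. Section 2 states the results, Section 3 contains the lemmas, and Section 4 completes the proofs.

## 2 Assumptions and main results

Write $\bar\xi=\xi-\mathrm E\xi$ and $\gamma(k)=\operatorname{Cov}(X_0,X_k)$. For a finitely supported real sequence $v$, put $X_i(v)=\sum_jv_jX_{i+j}$ and $X(v)=X_0(v)$. For a locally Lipschitz function $f$, put $f^*(y)=\int_0^y|f'(x)|\,dx$. We call

$$F_i=\sum_{l=1}^pf_l\big(X_i(v^l)\big)\tag{2.1}$$

*admissible* if each $v^l\ge0$, each $f_l$ is locally Lipschitz, and each $f_l^*(X(v^l))$ is square integrable. We use the following assumptions.

(A1) $\{X_j\}_{j\in\mathbf Z}$ is strictly stationary and LNQD, with $\mathrm EX_0=0$ and $\mathrm EX_0^2<\infty$.

(A2) $\mathrm Ee^{\lambda X_0}<\infty$ for some $\lambda\ne0$.

(A3) The real weights $\{w_{ni}\}$ have finite support for each $n$, $\sup_n\sum_iw_{ni}^2<\infty$, and $\max_i|w_{ni}|\to0$.

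(A4) $\mathrm EX_0^4<\infty$, $t_i=i/n$, and $\varepsilon_i=\sum_{j\in\mathbf Z}a_jX_{i-j}$ with $\sum_j|a_j|<\infty$.

(A5) $K$ is continuous with compact support, $h_n\to0$, and $nh_n\to\infty$.

**Remark 2.1** Condition (A1) already implies $\sum_k|\gamma(k)|<\infty$ (see Lemma 3.2). We write $\sigma^2=\sum_k\gamma(k)$. Condition (A2) concerns one tail only. It holds whenever $X_0$ is bounded below or bounded above.

**Remark 2.2** Admissible statistics form a vector space containing $f(X_i)$ for every Lipschitz $f$. If $\mathrm E|X_0|^{2k}<\infty$, this space contains every polynomial of degree $k$ in finitely many $X_{i+j}$, because

$$k!\,x_1\cdots x_k=\sum_{S\subset\{1,\dots,k\}}(-1)^{k-|S|}\Big(\sum_{j\in S}x_j\Big)^k.$$

In particular, if $X_0$ takes finitely many values, every function of finitely many terms is admissible.

**Theorem 2.1** *Assume* (A1)-(A3), *let $F$ be admissible, and put $S_n(F)=\sum_iw_{ni}\bar F_i$. Then for every real $t$,*

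$$\mathrm Ee^{\mathbf itS_n(F)}-\exp\{-t^2\operatorname{Var}S_n(F)/2\}\to0.\tag{2.2}$$

*In particular, $n^{-1/2}\sum_{i=1}^n\bar F_i\Rightarrow N\big(0,\sum_k\operatorname{Cov}(F_0,F_k)\big)$, where the series converges absolutely.*

**Theorem 2.2** *For every $\alpha\in(0,1)$ there are an odd integer $r$ and a sequence satisfying* (A1), *with $\mathrm Ee^{|X_0|^\alpha}<\infty$ and $\gamma(k)=-1/(4k^2)$ for $k\neq0$, such that*

$$n^{-1/2}\sum_{i=1}^n(X_i^r-\mathrm EX_0^r)$$

*is tight and has no normal limit along any subsequence.*

**Corollary 2.1** *Assume* (A1), (A2) *and* (A4), *and put $\hat r_n(k)=n^{-1}\sum_{i=1}^n\varepsilon_i\varepsilon_{i+k}$. For each $m$, the vector $\big(\sqrt n\,(\hat r_n(k)-\mathrm E\varepsilon_0\varepsilon_k)\big)_{0\le k\le m}$ has a centred normal limit, whose covariance matrix is the limit of its covariance matrices. If $g$ is Hölder continuous of order greater than $1/4$, then also*

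$$\frac1{2n}\sum_{i=1}^{n-k}(Y_{i+k}-Y_i)^2=\hat r_n(0)-\hat r_n(k)+o_{\mathrm P}(n^{-1/2}).$$

**Corollary 2.2** *Assume* (A1), (A2), (A4) *and* (A5). *Put $A=\sum_ja_j$ and $I_n=\int_0^1\{g_n(t)-\mathrm Eg_n(t)\}^2dt$. Then*

$$nh_n^{1/2}(I_n-\mathrm EI_n)\Rightarrow N\Big(0,\ 2A^4\sigma^4\int\Big\{\int K(x)K(x+y)\,dx\Big\}^2dy\Big).$$

**Corollary 2.3** *Assume* (A1) *and* (A2). *If $X_0$ has a bounded density and $\sum_k|\gamma(k)|^{1/3}<\infty$, then the finite-dimensional distributions of $n^{-1/2}\sum_{i=1}^n\{1(X_i\le x)-\mathrm P(X_0\le x)\}$ have centred normal limits.*

**Remark 2.3** The sequence $\{X_i^r\}$ in Theorem 2.2 is an increasing image of an LNQD sequence. It cannot be LNQD, since it violates Newman's theorem. Thus the known linear theory does not yield Theorem 2.1 by a change of variables.

**Remark 2.4** We obtain no rate in (2.2). Theorem 2.2 shows that (A2) cannot be replaced by a stretched exponential moment in Theorem 2.1. It does not decide whether quadratic statistics alone need (A2).

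## 3 Some preliminary lemmas

Since $\{-X_j\}$ is LNQD together with $\{X_j\}$, we take $\lambda>0$ in (A2). An *exponential mixture* is a finite sum $\sum_\nu c_\nu e^{X(v^\nu)}$ with $c_\nu\ge0$ and $v^\nu\ge0$. A product of exponential mixtures is again one.

**Lemma 3.1** *Let $\{X_j\}$ be LNQD and square integrable, and let $u,v\ge0$ have disjoint supports.*

(1) *The covariance of $f(X(u))$ and $\tilde f(X(v))$ is nonpositive if $f,\tilde f$ are nondecreasing and both variables are square integrable. For complex Lipschitz $f,\tilde f$, its modulus is at most $\operatorname{Lip}(f)\operatorname{Lip}(\tilde f)\,|\operatorname{Cov}(X(u),X(v))|$.*

(2) *For convex $f\ge0$, the value $\mathrm Ef(X(v))$ does not decrease when the $X_j$ are replaced by independent variables with the same marginals.*

(3) *If exponential mixtures $M_1,\dots,M_k$ involve pairwise disjoint sets of indices, then $\mathrm E\prod M_j\le\prod\mathrm EM_j$.*

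Part (1) is the usual consequence of Hoeffding's identity [9, 10]. Part (2) follows by induction from the convex order inequality for the sum of an NQD pair (see [19]). Part (3) follows from (1) by expansion, truncation and induction.

**Lemma 3.2** *Assume* (A1). *Let $J\subset\mathbf Z$ be finite, let $B\geq1$ be an integer, and let $\nu$ be the number of $k$ for which $J+kB$ meets $J$. Let $u,v$ be supported in $J$.*

(1) *If $u,v\ge0$ and $f,\tilde f$ are locally Lipschitz, then*

$$\sum_k\big|\operatorname{Cov}\big(f(X(u)),\tilde f(X_{kB}(v))\big)\big|\le20\nu\,\|f^*(X(u))\|_2\,\|\tilde f^*(X(v))\|_2,$$

*provided the two norms are finite.*

(2) *If $\mathrm EX_0^4<\infty$, then for $u,v$ of arbitrary signs, $\|X(u)\|_4\le C\|u\|_2$ and*

$$\operatorname{Var}\sum_{k=1}^MX_{kB}(u)X_{kB}(v)\le C\nu M\|u\|_2^2\|v\|_2^2.$$

*Proof of Lemma 3.2* (1) First let $f,\tilde f$ be nondecreasing, with $\|f(X(u))\|_2=\|\tilde f(X(v))\|_2=1$. Put $\xi_k=f(X_{kB}(u))+\tilde f(X_{kB}(v))$. For the $\nu$ exceptional values of $k$, we have $|\operatorname{Cov}(\xi_0,\xi_k)|\le4$. For every other $k$, this covariance is a sum of four nonpositive terms. Since

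$$\sum_k(1-|k|/M)_+\operatorname{Cov}(\xi_0,\xi_k)\ge0\quad\text{for all }M,$$

the moduli of all these nonpositive terms add up to at most $4\nu$. The sum in (1) is therefore at most $5\nu$. In general, $f-f(0)$ is a difference of two nondecreasing functions bounded in modulus by $|f^*|$, and likewise for $\tilde f$.

(2) Splitting into positive and negative parts and rescaling, we may take $u,v\ge0$ of norm one. The moment bound follows from Lemma 3.1(2). For the variance bound, apply (1) to each term of $2X(u)X(v)=X(u+v)^2-X(u)^2-X(v)^2$. □

Corollary 2.2 requires the sequence to vary with $n$. Call an array $X^{(n)}$ of sequences satisfying (A1) *regular* if:

- $\sup_n\mathrm Ee^{\lambda X_0^{(n)}}<\infty$, and the variables $(X_0^{(n)})^2$ are uniformly integrable;
- $\sup_n\sum_{|k|>m}|\operatorname{Cov}(X_0^{(n)},X_k^{(n)})|\to0$ as $m\to\infty$;
- the finite-dimensional distributions of $X^{(n)}$ converge.

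For an array, (2.1) is admissible if $f_l,v^l$ do not depend on $n$ and the variables $f_l^*(X^{(n)}(v^l))^2$ are uniformly integrable. A single sequence satisfying (A1) and (A2) is a regular array, by Lemma 3.2.

In Lemmas 3.3-3.6 the array is regular, (A3) holds, and the superscript $n$ is omitted. By Lemma 3.1(3), $\mathrm Ee^{X(v)}$ is bounded when $0\le v_j\le\lambda$ and the support of $v$ has bounded size.

Put $f^T(y)=f(\max\{-T,\min\{y,T\}\})$. This function is bounded and Lipschitz, and $|(f-f^T)^*(y)|\le|f^*(y)|1(|y|>T)$. Hence, for admissible $f(X_i(v))$,

$$\sup_n\|(f-f^T)^*(X(v))\|_2\to0\quad(T\to\infty).\tag{3.1}$$

**Lemma 3.3**

(1) *For admissible $F,\tilde F$, the sums $\sum_k|\operatorname{Cov}(F_0,\tilde F_k)|$ are bounded and converge uniformly in $n$.*

(2) *Let $\Psi_i$ be a fixed continuous function of finitely many $X_{i+j}$, with $\Psi_0^2$ uniformly integrable. If $\sum_i|c_{ni}|\le C$ and $\max_i|c_{ni}|\to0$, then $\|\sum_ic_{ni}\bar\Psi_i\|_2\to0$.*

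(3) *Let $F$ be admissible, with all $v^l$ supported in a finite set $J$. For all $\eta,\delta>0$ there is a finite linear combination $\tilde F_i$ of the variables $e^{X_i(v)}$, $v\in[0,\eta]^J$, such that $\sup_n\|S_n(F)-S_n(\tilde F)\|_2\le\delta$.*

*Proof of Lemma 3.3* (1) For Lipschitz functions, use Lemma 3.1(1) and regularity. The general case follows from (3.1) and Lemma 3.2(1).

(2) Let $\mu$ be the limit law of the coordinates involved. The functions $e^{v\cdot x}$ with $0<v_j<\lambda/3$ span a dense subspace of $L^2(\mu)$. Indeed, if $\psi$ is orthogonal to them, the Laplace transform of $\psi\,d\mu$ vanishes on an open set, so $\psi=0$.

By weak convergence and uniform integrability, some $\tilde\Psi$ in this span satisfies $\limsup_n\|\Psi_0-\tilde\Psi_0\|_2\le\delta$. Replacing $\Psi$ by $\tilde\Psi$ changes the sum by at most $C\delta+o(1)$ in $L^2$. By (1), the new sum has variance $O(\sum_ic_{ni}^2)=o(1)$.

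(3) By (3.1) and Lemma 3.2(1), we may take $F_i=f(X_i(v))$ with $f'$ bounded and compactly supported. For some $\kappa>0$ we have $\mathrm P(X(v)>y)\le Ce^{-2\kappa y}$, uniformly in $n$. Minkowski's inequality then gives, for every locally Lipschitz $\psi$,

$$\|\psi^*(X(v))\|_2\le C\int|\psi'(y)|e^{-\kappa y_+}dy.$$

For any $s_0\in(0,\kappa)$, the functions $e^{sy}$, $0<s<s_0$, span a dense subspace of $L^1(e^{-\kappa y_+}dy)$. This follows from the Hahn-Banach theorem and uniqueness of Laplace transforms. Choose $s_0$ with $s_0\|v\|_\infty\le\eta$, approximate $f'$ in this space, integrate, and apply Lemma 3.2(1). □

The next lemma is Newman's block argument [10].

**Lemma 3.4** *If $w_{ni}\ge0$, then* (2.2) *holds for $F_i=X_i$.*

*Proof of Lemma 3.4* There are $m$ partitions of $\mathbf Z$ into intervals of length $m$. Two sites at distance $k$ are separated by a fraction $\min(1,k/m)$ of them. So, for some partition, the sum of $w_{ni}w_{nj}|\operatorname{Cov}(X_i,X_j)|$ over separated pairs is at most

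$$\delta_m=C\sup_n\sum_k|\operatorname{Cov}(X_0,X_k)|\min(1,|k|/m),$$

and $\delta_m\to0$. Make the block sums independent. By Lemma 3.1(1), applied one block at a time, this changes the characteristic function by at most $t^2\delta_m$. It changes the variance by at most $\delta_m$. For fixed $m$, the independent blocks satisfy Lindeberg's condition by uniform integrability. Let $n\to\infty$ and then $m\to\infty$. □

We now come to the main step. Fix $J=\{0,\dots,d-1\}$ and an even integer $q\ge2$. Let $\mathbf 1$ be the indicator of $J$, and set

$$\eta=\min\{1,\lambda/(4d+4+2q)\}.\tag{3.2}$$

Fix $v^1,\dots,v^p\in[0,\eta]^J$. Let $w_i=w_{ni}\ge0$ satisfy (A3), and let $0\le w_i^l\le w_i$ be further weights depending on $n$. Define $\mathbf S_n=(S_n^0,\dots,S_n^p)$ by

$$S_n^0=\sum_iw_iX_i(\mathbf 1),\qquad S_n^l=\sum_iw_i^l\,\overline{e^{X_i(v^l)}}\quad(1\le l\le p).$$

For $b=(b_0,\dots,b_p)\in[0,1]^{p+1}$, put

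$$\phi_k=\sum_{l=1}^pb_lw_k^le^{X_k(v^l)},\qquad \pi_k=e^{b_0w_kX_k(\mathbf 1)}\frac{1+\phi_k}{1+\mathrm E\phi_k},\qquad\Pi_n=\prod_k\pi_k.$$

Each $\pi_k$ is an exponential mixture. For centred $T\in L^2$, define the linear functional

$$D_n^b(T)=\frac{\mathrm E(T\Pi_n)}{\mathrm E\Pi_n}-\mathrm E(T\,b\cdot\mathbf S_n).$$

**Lemma 3.5** *For large $n$, the following hold with constants independent of $b$.*

(1) *Every subproduct of $\Pi_n$ has $L^4$ norm at most $C$, and $|D_n^b(T)|\le C\|T\|_2$.*

(2) *$\log\Pi_n=b\cdot\mathbf S_n-\kappa_n+o_{\mathrm P}(1)$ for numbers $|\kappa_n|\le C$.*

(3) *Let $T_n=\sum_iu_i\overline{f(X_i(v))}$, where $0\le u_i\le w_i$, $v\ge0$ is supported in $J$, $f$ is nondecreasing, and $f(X_i(v))$ is admissible. Then $\limsup_nD_n^b(T_n)\le0$.*

*Proof of Lemma 3.5* (1) A subproduct splits into $d+1$ factors. One is $e^{X(u)}$ with $u\ge0$, $\|u\|_2\le C$ and $\|u\|_\infty=o(1)$. Each of the others is a product of terms $(1+\phi_k)/(1+\mathrm E\phi_k)$ with $k$ in one residue class modulo $d$. Put $Q=4d+4$. By Lemma 3.1(3), the $Q$th moments of these factors are at most

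$$\prod_j\mathrm Ee^{Qu_jX_j}\le\prod_j(1+Cu_j^2),\qquad\prod_k\mathrm E\Big(1+\frac{\bar\phi_k}{1+\mathrm E\phi_k}\Big)^Q\le\prod_k(1+Cw_k^2),$$

respectively. Hölder's inequality gives the $L^4$ bound. Jensen's inequality gives $\log\mathrm E\Pi_n\ge\mathrm E\log\Pi_n\ge-\frac12\sum_k\mathrm E\phi_k^2\ge-C$. Also $\|b\cdot\mathbf S_n\|_2\le C$ by Lemma 3.3(1). The bound on $D_n^b$ follows.

(2) Use $|\log(1+x)-x+x^2/2|\le x^3$ for $x\ge0$. We have $\sum_k\mathrm E\phi_k^3\to0$, and $\sum_k(\phi_k^2-\mathrm E\phi_k^2)\to0$ in $L^2$ by Lemma 3.3(2).

(3) By (1), (3.1) and Lemma 3.2(1), we may assume that $f$ is bounded. Write $f_i=f(X_i(v))$ and $\xi_k=b_0w_kX_k(\mathbf 1)+\bar\phi_k$, so that $b\cdot\mathbf S_n=\sum_k\xi_k$. Fix $m\ge d$ and put

$$\Pi_i'=\prod_{|k-i|\le m}\pi_k,\qquad\Pi_i''=\Pi_n/\Pi_i',\qquad\Xi_i=\sum_{|k-i|\le m}\xi_k,\qquad\omega_i=\sum_{|k-i|\le m}w_k.$$

We claim that, uniformly in $i$,

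$$\|\Pi_i'-1\|_4=o(1),\qquad\|\Pi_i'-1-\Xi_i\|_2=o(\omega_i).\tag{3.3}$$

Write $\Pi_i'=e^\ell P$, where $\ell=b_0\sum w_kX_k(\mathbf 1)$ and $P=\prod\{1+\bar\phi_k/(1+\mathrm E\phi_k)\}$, both over $|k-i|\le m$. In a product of variables $e^{X_k(v^l)}$ with distinct $k$, each $X_j$ has coefficient at most $d\eta\le\lambda/4$. Such products are therefore bounded in $L^4$, and expanding $P$ gives

$$\|P-1\|_4=O(\omega_i),\qquad\Big\|P-1-\sum\bar\phi_k\Big\|_4=O(\omega_i^2).$$

Next, $\ell=\omega_iV$, where $V$ is a combination of boundedly many $X_j$ with coefficients in $[0,1]$. Thus $V^2$ is uniformly integrable and $V_+$ has a uniformly bounded exponential moment. Since $|e^x-1-x|\le|x||e^x-1|$, we get $\|e^\ell-1\|_4=o(1)$ and $\|e^\ell-1-\ell\|_2=o(\omega_i)$. Now (3.3) follows from

$$e^\ell P-1=(e^\ell-1)+(P-1)+(e^\ell-1)(P-1).$$

The variable $\Pi_i''$ is an exponential mixture that involves no index in $i+J$. Hence $\mathrm E(\bar f_i\Pi_i'')\le0$ by Lemma 3.1(1). Using (1), (3.3) and $\|\Xi_i\|_2=O(\omega_i)$, we obtain

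$$\mathrm E(\bar f_i\Pi_n)\le\mathrm E\{\bar f_i(\Pi_i'-1)\Pi_i''\}=\mathrm E(\bar f_i\Xi_i\Pi_i'')+o(\omega_i)=\mathrm E(\bar f_i\Xi_i\Pi_n)+o(\omega_i).$$

Multiply by $u_i$ and sum, noting that $\sum_iu_i\omega_i=O(1)$. By Lemma 3.3(2), applied at each lag $k-i$, the sum $\sum_iu_i\bar f_i\Xi_i$ differs from its mean by $o(1)$ in $L^2$. Therefore

$$D_n^b(T_n)\le\sum_{|k-i|>m}u_i|\operatorname{Cov}(f_i,\xi_k)|+o(1).$$

By the Cauchy-Schwarz inequality and Lemma 3.3(1), the last sum tends to zero as $m\to\infty$, uniformly in $n$. □

**Lemma 3.6** *Suppose that, along a subsequence, $\mathbf S_n\Rightarrow\mathbf S=(S^0,\dots,S^p)$ and $\operatorname{Cov}(\mathbf S_n)\to\Sigma$. Let $(\Gamma^0,\dots,\Gamma^p)\sim N(0,\Sigma)$. Then $(S^1,\dots,S^p)$ and $(\Gamma^1,\dots,\Gamma^p)$ have the same mixed moments of total order at most $q$.*

*Proof of Lemma 3.6* By Lemma 3.5, $(\mathbf S_n,e^{\kappa_n}\Pi_n)\Rightarrow(\mathbf S,e^{b\cdot\mathbf S})$, and the two components are bounded in $L^2$ and $L^4$ respectively. Consequently

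$$R(b)=\log\mathrm Ee^{b\cdot\mathbf S}-\tfrac12b^{\mathsf T}\Sigma b$$

is finite on $[0,1]^{p+1}$ and continuously differentiable along segments. By uniform integrability, its derivative at $b$ in a direction $y$ equals $\lim_nD_n^b(y\cdot\mathbf S_n)$. Clearly $R(0)=0$. Lemma 3.4 gives $R(1,0,\dots,0)=0$.

Fix $b=(0,b_1,\dots,b_p)$ with $\beta=\sum b_l\in(0,1]$. By Lemma 3.5(3), $R$ is nonincreasing on the segment from $0$ to $b$. So $R(b)\le0$.

Now follow the segment from $b$ to $(1,0,\dots,0)$. Its direction corresponds to

$$S_n^0-\sum_{l\ge1}b_lS_n^l=\overline{T_n'}-\overline{T_n''},$$

where, with $f_\beta(y)=y-\min(\beta e^y,1)$,

$$T_n'=\sum_{l\ge1}\frac{b_l}\beta\sum_i\big\{(w_i-w_i^l)X_i(\mathbf 1)+w_i^lX_i(\mathbf 1-v^l)+w_i^lf_\beta(X_i(v^l))\big\},$$

$$T_n''=\sum_{l\ge1}b_l\sum_iw_i^l\big(e^{X_i(v^l)}-1/\beta\big)_+.$$

The function $f_\beta$ is nondecreasing and $\mathbf 1-v^l\ge0$. So Lemma 3.5(3) applies to every part of $\overline{T_n'}$. Since $(x-1/\beta)_+\le\beta^qx^{q+1}$ for $x\ge0$, Lemma 3.2(1) and (3.2) give $\|\overline{T_n''}\|_2\le C\beta^{q+1}$. By Lemma 3.5(1), the derivative of $R$ along this segment is at most $C\beta^{q+1}$. As $R$ vanishes at the endpoint,

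$$-C\beta^{q+1}\le R(b)\le0.\tag{3.4}$$

Let $k_1+\dots+k_p\le q$. Expanding the product and using (3.4) for each term shows that, as $\delta\downarrow0$,

$$\mathrm E\prod_{l\geq1}\Big(\frac{e^{\delta S^l}-1}\delta\Big)^{k_l}=\mathrm E\prod_{l\ge1}\Big(\frac{e^{\delta\Gamma^l}-1}\delta\Big)^{k_l}+O(\delta)\to\mathrm E\prod_{l\ge1}(\Gamma^l)^{k_l}.$$

Taking $k_l=q$ and using Fatou's lemma gives $S^l\in L^q$. For $\delta\le1/q$ we have $|e^{\delta s}-1|/\delta\le|s|+qe^{s/q}$, and $\mathrm Ee^{S^l}<\infty$. Dominated convergence finishes the proof. □

The last two lemmas prepare the counterexample. The first uses the translation-invariant Haar system (see [20]).

**Lemma 3.7** *There is a sequence $\{\tau_i\}$, a shift-equivariant function of an i.i.d. sequence, with $|\tau_i|\le1$ and $\mathrm E\tau_i=0$, that has the following properties.*

(1) *For disjoint finite sets $S,S'$, and $\tau_S=\prod_{i\in S}\tau_i$,*

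$$|\operatorname{Cov}(\tau_S,\tau_{S'})|\le(|S|+|S'|)^2\sum_{i\in S,\,i'\in S'}|i-i'|^{-2}.$$

(2) *The sequence $n^{-1/2}\sum_{i=1}^n\tau_i$ is tight and has no normal subsequential limit.*

*Proof of Lemma 3.7* For $j\ge1$ and $x\in\mathbf Z$, let

$$H_{j,x}=2^{-j/2}\big(1_{[x,\,x+2^{j-1})}-1_{[x+2^{j-1},\,x+2^j)}\big).$$

For a finitely supported sequence $t$, put $E_j=4^{-j}\sum_x\langle t,1_{[x,x+2^j)}\rangle^2$. Then $E_0=\|t\|_2^2$ and $E_j\to0$. The parallelogram law gives $2^{-j}\sum_x\langle t,H_{j,x}\rangle^2=E_{j-1}-E_j$. Hence $\sum_{j,x}2^{-j}\langle t,H_{j,x}\rangle^2=\|t\|_2^2$.

Let $\xi_{j,x}$ be independent, each a difference of two independent Poisson variables of mean $2^{-j-1}$. The series $\zeta_i=\sum_{j,x}\xi_{j,x}H_{j,x}(i)$ converges in $L^2$. With $\chi(u)=\cos u-1+u^2/2$,

$$\Lambda(t):=\log\mathrm Ee^{\mathbf i\langle t,\zeta\rangle}=\sum_{j,x}2^{-j}(\cos\langle t,H_{j,x}\rangle-1)=-\tfrac12\|t\|_2^2+\sum_{j,x}2^{-j}\chi(\langle t,H_{j,x}\rangle).$$

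We have $\Lambda\le0$ and $|\chi(u+v)-\chi(u)-\chi(v)|\le|uv|(|u|+|v|)^2/2$. Also $|\langle t,H_{j,x}\rangle|\le2^{-j/2}\|t\|_1$ and $\sum_x|H_{j,x}(i)H_{j,x}(i')|\le1(|i-i'|<2^j)$. For $s,t$ with disjoint supports, it follows that

$$\big|e^{\Lambda(s+t)}-e^{\Lambda(s)+\Lambda(t)}\big|\le(\|s\|_1+\|t\|_1)^2\sum_{i\ne i'}|s_it_{i'}|\,|i-i'|^{-2}.\tag{3.5}$$

Put $\tau_i=\sin(\delta\zeta_i)$ with $0<\delta\le1$. Expanding the sines into exponentials and using (3.5) proves (1). Tightness in (2) follows.

Let $\psi_n$ be the characteristic function of $n^{-1/2}\sum_{i=1}^n\zeta_i$, and put $y_{j,x}=n^{-1/2}\langle1_{[1,n]},H_{j,x}\rangle$. Then

$$\log\psi_n(2)-4\log\psi_n(1)=2\sum_{j,x}2^{-j}(1-\cos y_{j,x})^2.$$

Choose $j$ with $4n\le2^j<8n$. At least $n$ values of $x$ give $y_{j,x}=(n/2^j)^{1/2}\in(8^{-1/2},1/2]$. Since $\psi_n(1)\ge e^{-1/2}$, we get $\psi_n(2)-\psi_n(1)^4\ge c_1>0$ for all $n$.

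Apply (3.5) to single sites, letting a coefficient tend to zero for the terms that involve $\zeta_i$ itself. This gives

$$\Big\|n^{-1/2}\sum_{i=1}^n(\tau_i/\delta-\zeta_i)\Big\|_2^2\le\|\tau_0/\delta-\zeta_0\|_2^2+C\delta^2.$$

Fix $\delta$ so small that the right side is at most $(c_1/12)^2$. The characteristic function $\tilde\psi_n$ of $n^{-1/2}\sum_{i=1}^n\tau_i/\delta$ then satisfies $|\tilde\psi_n(2)|-|\tilde\psi_n(1)|^4\ge c_1/2$. For a normal law this difference is zero. □

**Lemma 3.8** *Let $0<\alpha<1$. Let $U$ have density proportional to $e^{-2|u|^\alpha}$, and let $Z$ be an independent standard normal variable. For $0<\delta\le1$, let $k_\delta$ be the density of $\delta U+Z$, and put $z=\delta^{-\alpha/(2-\alpha)}$. Then, with $C$ depending only on $\alpha$,*

$$|k_\delta^{(m)}|\le C^m(z+\sqrt m)^mk_\delta\quad(m\ge1).$$

*The same bound holds for the convolution of $k_\delta$ with any probability measure.*

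*Proof of Lemma 3.8* Let $\varphi$ and $p_\delta$ be the densities of $Z$ and $\delta U$. Subadditivity of $|x|^\alpha$ and Young's inequality give

$$|\log p_\delta(y-x)-\log p_\delta(y)|\le2|x/\delta|^\alpha\le x^2/4+Cz^2.$$

So the probability measure $\mu_y(dx)=\varphi(x)p_\delta(y-x)\,dx/k_\delta(y)$ satisfies $\int e^{x^2/8}d\mu_y\le e^{Cz^2}$. For large $C'$, this implies $\int_{|x|>C'z}e^{x^2/16}d\mu_y\le1$, and hence $\int|x|^md\mu_y\le C^m(z+\sqrt m)^m$. Now use

$$|\varphi^{(m)}(x)|=|\mathrm E(x+\mathbf iZ)^m|\,\varphi(x)\le(|x|+\sqrt m)^m\varphi(x).$$

The last assertion follows by integration. □

## 4 Proofs of the main results

*Proof of Theorem 2.1* We prove (2.2) for every regular array and every admissible $F$. After a shift of indices, all $v^l$ are supported in some $J=\{0,\dots,d-1\}$. The variances are bounded by Lemma 3.3(1). So it suffices to take a subsequence with $S_n(F)\Rightarrow S$ and $\operatorname{Var}S_n(F)\to s^2$, and to show that $S\sim N(0,s^2)$.

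Fix an even $q$ and define $\eta$ by (3.2). For each $j\ge1$, Lemma 3.3(3) gives a combination $F^j$ of exponentials such that $\sup_n\|S_n(F)-S_n(F^j)\|_2\le1/j$. The variable $S_n(F^j)$ is a fixed linear combination of statistics $S_n^l$, $l\geq1$, as in Lemma 3.6. Here $w_i=|w_{ni}|$, and each $w^l$ is the positive or the negative part of $\{w_{ni}\}$.

Along a further subsequence, Lemma 3.6 shows that $S_n(F^j)\Rightarrow S_j$, where $S_j$ has the moments of $N(0,s_j^2)$ up to order $q$, and $|s_j-s|\le1/j$. As $j\to\infty$, we have $S_j\Rightarrow S$, and the $q$th moments stay bounded. Thus $S$ has the moments of $N(0,s^2)$ up to order $q-1$. Since $q$ is arbitrary, $S\sim N(0,s^2)$.

The final assertion follows from (2.2) and Lemma 3.3(1). □

*Proof of Theorem 2.2* **Step 1: construction.** Choose an odd $r\ge3$ with

$$r-2\ge r\alpha/(2-\alpha),\tag{4.1}$$

which is possible because $\alpha<1$. Let $\psi(x)=\pi^{-1/2}e^{-x^2}$, so that $|\psi^{(j)}|\le C\varphi$ for $0\le j\le r$. Take four independent sequences:

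- $\{\tau_i\}$ from Lemma 3.7;
- i.i.d. copies $\{U_i\}$ of the variable $U$ in Lemma 3.8;
- i.i.d. standard normal variables $\{Z_i\}$;
- a centred stationary Gaussian sequence $\{G_i\}$ with unit variance and covariances $-1/(4k^2)$.

The last sequence exists because $\sum_{k\ne0}1/(4k^2)<1$. Given these four sequences, let $V_i$ be independent with densities $\varphi+\theta\tau_i\psi^{(r)}$, where $\theta>0$ is small. Put

$$X_i=U_i+Z_i+G_i+V_i.$$

This sequence is stationary and centred, and it has the stated moments and covariances. In Steps 2 and 3, constants depend only on $\alpha$ and $r$.

**Step 2: one linear form.** Let $u\ge0$ have finite support and $\|u\|_2=1$. Put $\delta_u=\|u\|_\infty$ and $z_u=\delta_u^{-\alpha/(2-\alpha)}$. The conditional density of $X(u)$ given $\tau$ is

$$f_u^\tau=\sum_{S\subset\operatorname{supp}u}\theta^{|S|}\tau_Sf_{u,S}.$$

Here $f_{u,S}$ is the convolution obtained by giving $V_i$ the signed density $\psi^{(r)}$ for $i\in S$, and the density $\varphi$ otherwise. Write $f_u=f_{u,\emptyset}$ and $F_{u,S}(y)=\int_{-\infty}^yf_{u,S}$.

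Each of these convolutions contains the factor $k_{\delta_u}$. For $j\in\{2,r\}$, move $j$ derivatives onto this factor from every $i\in S$. Each such move produces $u_i^j$ and leaves $\psi^{(r-j)}$, which is bounded in modulus by $C\varphi$. For $|S|=k\ge1$, Lemma 3.8 therefore gives

$$|f_{u,S}|+|F_{u,S}|\le C^k(z_u+\sqrt k)^{jk}f_u\prod_{i\in S}u_i^j.$$

The sum of the last product over all $S$ of size $k$ containing a given $i$ is at most $u_i^2\delta_u^{(j-2)k}/(k-1)!$. If $k\le z_u^2$, take $j=r$ and note that $z_u^r\delta_u^{r-2}\le1$ by (4.1). If $k>z_u^2$, take $j=2$ and use $k^k/(k-1)!\le C^k$. In both cases,

$$\sum_{S\ni i,\ |S|=k}(|f_{u,S}|+|F_{u,S}|)\le C^ku_i^2f_u.\tag{4.2}$$

In particular, for small $\theta$ we have $f_u^\tau\ge f_u/2$ for all $u$ and $\tau$.

**Step 3: the sequence is LNQD.** Let $u,v\ge0$ be unit vectors with disjoint finite supports, and put

$$\rho=-\operatorname{Cov}(G(u),G(v))=\tfrac14\sum_{i\ne j}u_iv_j|i-j|^{-2}\in(0,1).$$

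For $0\le s\le\rho$, replace $(G(u),G(v))$ by a Gaussian pair with the same variances and covariance $-s$. This leaves the marginal laws of $X(u)$ and $X(v)$ unchanged. Let $p_s^\tau$ be their joint density given $\tau$, and let

$$\Delta_s=\mathrm P_s(X(u)\le y,X(v)\le y')-\mathrm P(X(u)\le y)\mathrm P(X(v)\le y').$$

We must show that $\Delta_\rho\le0$. Plackett's identity [21] gives

$$\Delta_\rho=\Delta_0-\int_0^\rho\mathrm Ep_s^\tau(y,y')\,ds.\tag{4.3}$$

At $s=0$ the two forms are conditionally independent given $\tau$. By Lemma 3.7(1) and (4.2), for small $\theta$,

$$\begin{aligned}\Delta_0&=\sum_{S,S'\ne\emptyset}\theta^{|S|+|S'|}\operatorname{Cov}(\tau_S,\tau_{S'})F_{u,S}(y)F_{v,S'}(y')\\&\le C\theta^2f_u(y)f_v(y')\sum_{i\ne j}u_i^2v_j^2|i-j|^{-2}\le C\theta^2\rho\,\delta_u\delta_vf_u(y)f_v(y').\end{aligned}\tag{4.4}$$

Fourier inversion gives

$$p_s^\tau(y,y')=\sum_{m\ge0}\frac{(-s)^m}{m!}(f_u^\tau)^{(m)}(y)\,(f_v^\tau)^{(m)}(y').$$

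Termwise integration is justified because $s<1$ and the two forms contain the independent standard normal summands $Z(u)$ and $Z(v)$. By Lemma 3.8, the term of order $m\ge1$ has modulus at most $(Csz_uz_v)^mf_u^\tau(y)f_v^\tau(y')$. Since $z_u\delta_u\le1$ and $z_v\delta_v\le1$, there is $c\in(0,1)$ such that

$$p_s^\tau(y,y')\ge\tfrac12f_u^\tau(y)f_v^\tau(y')\ge\tfrac18f_u(y)f_v(y')\qquad(0\le s\le c\rho\,\delta_u\delta_v).$$

For the remaining $s$, use $p_s^\tau\ge0$. Then (4.3) and (4.4) give

$$\Delta_\rho\le(C\theta^2-c/8)\rho\,\delta_u\delta_vf_u(y)f_v(y').$$

One small $\theta$ makes this nonpositive for all $u,v,y,y'$.

**Step 4: failure of normality.** Integration by parts gives $\mathrm E(X_i^r\mid\tau,G)=P(G_i)-\theta r!\,\tau_i$ for a polynomial $P$. Hence

$$\frac1{\sqrt n}\sum_{i=1}^n\overline{X_i^r}=\frac1{\sqrt n}\sum_{i=1}^n\{X_i^r-\mathrm E(X_i^r\mid\tau,G)\}+\frac1{\sqrt n}\sum_{i=1}^n\overline{P(G_i)}-\frac{\theta r!}{\sqrt n}\sum_{i=1}^n\tau_i.$$

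Given $(\tau,G)$, the terms of the first sum on the right are independent. Their conditional second and third absolute moments are integrable functions of $(\tau_i,G_i)$. The sequence $(\tau,G)$ is ergodic, since $G$ is a moving average of i.i.d. variables. By the ergodic theorem and Lyapunov's theorem, the conditional law of the first term converges almost surely to a fixed normal law.

The other two terms are independent. They are tight because their summands have summable covariances. Thus the left side is tight, and each of its limit laws has a subsequential limit of the third term as a convolution factor. By Lemma 3.7(2) and Cramér's decomposition theorem, no such law is normal. □

*Proof of Corollary 2.1* We have $\varepsilon_i\varepsilon_{i+k}=\sum_{j,l}a_ja_lX_{i-j}X_{i+k-l}$. Lemma 3.2(2), with $\nu\le3$, gives

$$\Big\|n^{-1/2}\sum_{i=1}^n\overline{X_{i-j}X_{i+k-l}}\Big\|_2\le C$$

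uniformly in $j,k,l,n$. Restricting the series to $|j|,|l|\le T$ therefore causes an $L^2$ error that tends to zero as $T\to\infty$, uniformly in $n$. The restricted statistics are admissible polynomials. Theorem 2.1 and the Cramér-Wold device prove the first assertion.

For the second, put $d_i=g(t_{i+k})-g(t_i)$, so that $\sum d_i^2=o(\sqrt n)$. The errors have summable covariances, so $\sum d_i(\varepsilon_{i+k}-\varepsilon_i)$ has variance $O(\sum d_i^2)$. Expanding the squares gives the claim. □

*Proof of Corollary 2.2* Put $N=nh_n$ and $Z(s)=N^{-1/2}\sum_{x\in\mathbf Z}K((s-x)/N)X_x$. Fix an integer $m\ge1$, and let $B=\lfloor N/m\rfloor$ and $M=\lfloor n/B\rfloor$. For $s\in[0,n]$,

$$\sqrt N\{g_n(s/n)-\mathrm Eg_n(s/n)\}=\sum_ja_jZ(s-j),$$

except within $O(N)$ of the endpoints. Both sides are bounded in $L^4$ by Lemma 3.2(2). Therefore, up to an $L^2$ error $O(h_n^{1/2})$,

$$nh_n^{1/2}\bar I_n=\sum_{j,j'}\frac{a_ja_{j'}}{\sqrt{nN}}\int_0^B\sum_{k=0}^{M-1}\overline{Z(s+kB-j)Z(s+kB-j')}\,ds.\tag{4.5}$$

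Each product involves two index intervals of length $O(N)$, so Lemma 3.2(2) applies with $\nu\le Cm$. Since $B\sqrt{mM}\le\sqrt{nN}$, the $(j,j')$ term has $L^2$ norm at most $C|a_ja_{j'}|$, with $C$ independent of $m$.

Define

$$X_k^{(n)}=B^{-1/2}\sum_{x=kB}^{kB+B-1}X_x,\qquad\tilde Z_k=m^{-1/2}\sum_lK(l/m)X_{k-l}^{(n)}.$$

For fixed $j$, uniformly in $s\in[0,B]$, the coefficient vectors of $Z(s-j)$ and $\tilde Z_0$ differ in $\ell^2$ by at most $\delta_m+o(1)$. Here $\delta_m\to0$ by uniform continuity of $K$. Apply Lemma 3.2(2) to the difference of the products, and use dominated convergence in $j,j'$. It follows that (4.5) is within $C\delta_m+o(1)$ in $L^2$ of

$$A^2(mM)^{-1/2}\sum_{k=0}^{M-1}\overline{\tilde Z_k^2}.\tag{4.6}$$

We check that $X^{(n)}$ is regular. Each row satisfies (A1), and its covariance tail sums are bounded by those of $X$. Lemma 3.1(3) gives $\mathrm Ee^{\lambda X_0^{(n)}}\le(\mathrm Ee^{\lambda X_0/\sqrt B})^B\le C$. Fourth powers of normalized i.i.d. sums with a finite fourth moment are uniformly integrable. Lemma 3.1(2), applied to $(|x|-T)_+^4$, transfers this property to $X_0^{(n)}$. Finally, Theorem 2.1 with $F_i=X_i$ shows that the finite-dimensional limits are those of i.i.d. $N(0,\sigma^2)$ variables.

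Thus $\tilde Z_k^2$ is admissible for a regular array, and $M\to\infty$. By the array form of (2.2) proved above, (4.6) is asymptotically normal. By Lemma 3.3(1) and uniform integrability, its variance converges to the value for the Gaussian limit sequence,

$$\frac{2A^4\sigma^4}m\sum_k\Big\{\frac1m\sum_lK\Big(\frac lm\Big)K\Big(\frac{l+k}m\Big)\Big\}^2.$$

Letting $m\to\infty$ completes the proof. □

*Proof of Corollary 2.3* Let $f_{x,\delta}(y)=\delta^{-1}\int_x^{x+\delta}1(y\le s)\,ds$. This function is $\delta^{-1}$-Lipschitz and differs from $1(y\le x)$ on a set of probability at most $C\delta$. Lemma 3.1(1), optimized over $\delta$, gives for $k\ne0$

$$\sup_{x,y}|\operatorname{Cov}(1(X_0\le x),1(X_k\le y))|\le C|\gamma(k)|^{1/3}.$$

Since $f_{x,\delta}$ is an average of indicators, the lag-$k$ covariance of $1(X_i\le x)-f_{x,\delta}(X_i)$ has modulus at most $C\min\{\delta,|\gamma(k)|^{1/3}\}$. The sum over $k$ tends to zero with $\delta$. Apply Theorem 2.1 to linear combinations of the $f_{x,\delta}(X_i)$, and let $\delta\to0$. □
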